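# Convergence and Nonconvergence of Nonlinear Oscillators Subject to Partial Dry Friction

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K\subset\mathbb R^n$ be a compact convex set containing $0$, with support function $\sigma_K$, and let $\gamma>0$. We study the oscillator

$$(S)\qquad \ddot x(t)+\gamma\dot x(t)+\partial\sigma_K(\dot x(t))+\nabla f(x(t))\ni0,\qquad t\ge0.$$

For analytic $f$, bounded trajectories are known to converge when dry friction is absent and when it acts in every direction. We show that convergence can fail in between. With two planar Coulomb contacts and sufficiently many purely viscous coordinates, there is a coercive polynomial $f$ for which a trajectory accumulates on a closed curve. With $d+1$ contacts, any bounded orbit of a polynomial vector field on $\mathbb R^d$ can be reproduced for large times, up to a time change. In contrast, if $K$ is a polytope and $f$ is analytic, every bounded trajectory has finite length. Thus a subanalytic contact law ensures convergence of bounded trajectories, for all analytic potentials and all numbers of contacts and viscous coordinates, if and only if it is polyhedral.

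**Keywords:** Differential inclusion, Coulomb friction, convergence to equilibrium, Łojasiewicz inequality, universality.

## 1. Introduction and notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $\sigma_K(v)=\max_{\xi\in K}\langle\xi,v\rangle$. Adly, Attouch and Cabot (2006) studied the inclusion

$$\ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni0,$$

where the convex function $\Phi$ describes the friction. The first question about such a system, in mechanics as in optimization, is whether a bounded motion approaches a single equilibrium. We consider it for the usual sum of a dry and a viscous term, $\Phi=\sigma_K+\frac\gamma2|\cdot|^2$. This gives $(S)$, with $\partial\Phi(0)=K$.

Two unrelated mechanisms are known to produce convergence. If $0\in\operatorname{int}K$, the dissipated energy controls the distance travelled, whatever the potential (Adly et al., 2006, Theorem 24.6). The later theory of finite time stabilization builds on this hypothesis; see for example (Cabot, 2008; Adly and Attouch, 2020; Adly, 2026). If $K=\{0\}$, then $(S)$ is the heavy ball system. Convergence can then fail for smooth potentials (Attouch et al., 2000; Jendoubi and Poláčik, 2003), but Haraux and Jendoubi (1998) proved it for analytic ones by means of the gradient inequality of Łojasiewicz (1963). Their method extends to certain nonlinear damping forces that vanish with the velocity (Chergui, 2008; Haraux and Jendoubi, 2015; Bárta and Fašangová, 2016).

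Neither mechanism applies when only some parts of a structure are in frictional contact. In that case $K\ne\{0\}$ has empty interior, and we speak of *partial dry friction*. One might expect that adding friction to a convergent analytic system preserves convergence. We prove that the answer depends on the shape of $K$.

If $K$ is a polytope and $f$ is analytic, bounded trajectories have finite length (Theorem 5). Two contacts obeying the ordinary planar Coulomb law, on the other hand, can keep other coordinates circulating forever, for a suitable polynomial potential. With more contacts, those coordinates can follow any prescribed bounded orbit of a polynomial differential equation (Theorem 1). The same holds, with analytic potentials, for every subanalytic contact law that is not polyhedral. This yields an exact criterion among such laws (Theorem 6). The potentials in these examples are specially constructed and involve many coordinates. We do not claim that their behaviour is generic.

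The convergence proof uses a Łojasiewicz inequality in which multipliers are allowed on inactive constraints. We derive it from curves of minimal slope, following Kurdyka (1998). The nonconvergence proof uses the fact that a contact with a curved friction law can supply a prescribed nonconservative force along a monotone coordinate. The passage from an isometric embedding to a potential is inspired by the work of Tao (2017) on frictionless systems.

Section 2 describes the models and states the nonconvergence theorem, whose proof is deferred to section 4. Section 3 contains the convergence theorem and the resulting classification.

## 2. The inclusion $(S)$ with partial dry friction

### 2.1 Mechanical examples

Consider unit masses immersed in a viscous medium and interacting through a potential $f$. Suppose that some of them slide on straight rails or are joined by friction dampers. Then

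$$\sigma_K(v)=\sum_j\mu_j|\langle a_j,v\rangle|,\qquad \mu_j>0.$$

The set $K$ is a polytope, and its interior is empty unless the vectors $a_j$ span $\mathbb R^n$.

Suppose instead that $p$ masses slide on a rough plane under a fixed normal load, while $l$ further coordinates feel only the viscosity. With unit friction coefficients, $\sigma_K(v)=|v_1|+\dots+|v_p|$, where $v_j\in\mathbb R^2$ is the velocity of the $j$-th mass.

More generally, a *contact law* is a compact convex set $K_0\subset\mathbb R^m$ containing $0$. The system with $p$ contacts and $l$ viscous coordinates is $(S)$ with

$$K=K_0^p\times\{0\}\subset\mathbb R^{mp}\times\mathbb R^l. \tag{1}$$

The planar Coulomb law is the unit disc of $\mathbb R^2$. We call $K_0$ *curved* if $\sigma_{K_0}$ is analytic near some point $v_0$ and $\nabla^2\sigma_{K_0}(v_0)\neq0$.

### 2.2 Existence of nonconvergent trajectories

The following assumptions are always in force.

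$(\mathcal H_K)$ $K$ is compact and convex, $0\in K$, and $\gamma>0$.

$(\mathcal H_f)$ $f:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ with locally Lipschitz gradient.

A *trajectory* is a map $x\in W^{2,\infty}_{loc}([0,+\infty[,\mathbb R^n)$ such that, almost everywhere,

$$\ddot x+\gamma\dot x+\xi+\nabla f(x)=0,\qquad \xi\in K,\qquad\langle\xi,\dot x\rangle=\sigma_K(\dot x). \tag{2}$$

If $f$ is bounded below, each pair of initial data determines a unique trajectory (Adly et al., 2006, Theorem 24.1). If $f$ is coercive, all trajectories are bounded, since the energy decreases.

**THEOREM 1 (NONCONVERGENCE AND UNIVERSALITY)** *Let $\gamma>0$ and let $K_0$ be a curved contact law.*

*(i) There exist an integer $l$ and a coercive analytic potential $f$ such that the system (1) with $p=2$ has a trajectory whose cluster points form a simple closed curve.*

*(ii) Let $F$ be a polynomial vector field on $\mathbb R^d$, and let $z:[0,+\infty[\to\mathbb R^d$ be a bounded solution of $z'=F(z)$. There exist an integer $l$, a coercive analytic potential $f$ and a trajectory $x$ of the system (1) with $p=d+1$ such that*

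$$Mx(t)=z(\tau(t)),\qquad t\ge0,$$

*where $M$ is a linear map and $\tau$ is continuous, increasing and tends to $+\infty$.*

*For the planar Coulomb law, $f$ can be chosen polynomial in both statements.*

For instance, with four Coulomb contacts, the cluster set of a trajectory can project onto the limit set of any given solution of the Lorenz equations. The proof is given in section 4.

## 3. Convergence under polyhedral friction

### 3.1 First asymptotic results

Let $P_L$ be the orthogonal projection onto $L=\operatorname{span}K$, and set

$$\varrho(x)=\operatorname{dist}(-\nabla f(x),K).$$

The equilibria of $(S)$ are the zeros of $\varrho$. In this section, $c$ and $C$ denote positive constants that may change from line to line.

**PROPOSITION 2** *Let $x$ be a bounded trajectory and $E=\frac12|\dot x|^2+f(x)$.*

*(i) $\dot E=-\gamma|\dot x|^2-\sigma_K(\dot x)$ almost everywhere. Moreover $\dot x(t)\to0$, and $E(t)$ and $f(x(t))$ have the same finite limit $E_\infty$.*

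*(ii) $P_L\dot x$ is integrable on $[0,+\infty[$, so that $P_Lx(t)$ converges.*

*(iii) $\varrho(x(s))\le C\int_s^{s+1}|\dot x|\,dt$ for all $s\geq0$. In particular, every cluster point is an equilibrium.*

*Proof.* (i) The identity follows from (2). Since $\sigma_K\ge0$ and $f(x)$ is bounded, $E$ converges and $\dot x\in L^2\cap L^\infty$. By (2), $\ddot x$ is bounded, whence $\dot x\to0$.

(ii) Let $k_0$ lie in the relative interior of $K$. For some $\alpha>0$,

$$\sigma_K(v)\ge\langle k_0,v\rangle+\alpha|P_Lv|,\qquad v\in\mathbb R^n. \tag{3}$$

Thus $\alpha\int_0^T|P_L\dot x|\le E(0)-E_\infty-\langle k_0,x(T)-x(0)\rangle$, which is bounded in $T$.

(iii) Multiply the equation in (2) by $\chi(t)=6(t-s)(s+1-t)$ and integrate over $[s,s+1]$. Since $\int\chi=1$, the vector $\bar\xi=\int\chi\xi$ lies in $K$. We have $\int\chi\ddot x=-\int\dot\chi\dot x$, and $|\nabla f(x(t))-\nabla f(x(s))|\le C\int_s^{s+1}|\dot x|$ on this interval. Therefore $|\nabla f(x(s))+\bar\xi|\le C\int_s^{s+1}|\dot x|$. $\square$

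It remains to control the coordinates orthogonal to $L$. Theorem 1 shows that the finite length of $P_Lx$ is not enough for this.

### 3.2 Case of a polytope

We say *definable* for globally subanalytic, and use the following standard facts (van den Dries and Miller, 1996).

- A $\mathcal C^1$ subanalytic function and its gradient are definable on each closed ball. This includes analytic functions.
- Definability is preserved by first order formulas, and a definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- Near $0$, a definable function on $]0,1]$ is either zero or a convergent Puiseux series, which may be differentiated term by term.

In the next lemma there is no complementarity condition between $\lambda_j$ and $\langle a_j,x\rangle$.

**LEMMA 3** *Let $g:\mathbb R^n\to\mathbb R$ be $\mathcal C^1$ and subanalytic, with $g(0)=0$, and let $a_1,\dots,a_N\in\mathbb R^n$. Set*

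$$\Omega_r=\{(x,\lambda):\ |x|\le r,\ g(x)>0,\ \langle a_j,x\rangle\ge0,\ \lambda_j\ge0\ \text{ for all }j\}.$$

*There exist $r,c>0$ and $\theta\in\,]0,\frac12[$ such that*

$$\Big|\nabla g(x)+\sum_j\lambda_ja_j\Big|\ge c\,g(x)^{1-\theta}\qquad\text{on }\Omega_r.$$

*Proof.* Write $R=\nabla g(x)+\sum_j\lambda_ja_j$. We first show that, for some $r_0>0$,

$$\sum_j\lambda_j\langle a_j,x\rangle\le|R|\qquad\text{on }\Omega_{r_0}. \tag{4}$$

Otherwise there is a definable selection $(x(s),\lambda(s))\in\Omega_s$, $0<s\le1$, violating this inequality. The function $g(x(s))$ is positive and tends to $0$, so its derivative is positive for small $s$. Each $\langle a_j,x(s)\rangle$ is either zero near $0$, or has a positive leading term with exponent at least $1$. Hence $\langle a_j,sx'\rangle\ge\frac12\langle a_j,x\rangle$ for small $s$, and

$$\tfrac12|R|<\tfrac12\sum_j\lambda_j\langle a_j,x\rangle\le\langle R,sx'\rangle\le|R|\,|sx'|.$$

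This is impossible because $sx'(s)\to0$. So (4) holds.

If $g$ takes no small values on $\Omega_{r_0}$, then $\Omega_r$ is empty for small $r$ and we are done. Otherwise it takes every small positive value $s$. The minimum $\mu(s)$ of $|R|$ on $\Omega_{r_0}\cap\{g=s\}$ is attained, since $x$ ranges over a compact set and the cone generated by the $a_j$ is closed. Choose a definable minimizer $(x(s),\lambda(s))$. By its Puiseux expansion, $x(s)$ tends to a point $x^*$, and $|x'(s)|\le Cs^{\theta-1}$ for some $\theta\in\,]0,\frac12[$.

If $\langle a_j,x^*\rangle=0$, then $\langle a_j,x'\rangle\ge0$ for small $s$. If $\langle a_j,x^*\rangle>0$, then $\langle a_j,x\rangle$ stays away from zero. In both cases

$$\langle a_j,x'\rangle\ge-C|x'|\langle a_j,x\rangle.$$

Differentiating $g(x(s))=s$ and using (4), we obtain

$$1=\langle R,x'\rangle-\sum_j\lambda_j\langle a_j,x'\rangle\le(1+C)|x'|\,\mu(s).$$

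Thus $\mu(s)\ge cs^{1-\theta}$ on some interval $]0,s_0]$. It suffices to take $r\le r_0$ such that $g(x)\le s_0$ for $|x|\le r$. $\square$

**PROPOSITION 4** *Let $K$ be a polytope, let $f$ be subanalytic, and fix $\bar x\in\mathbb R^n$. Set*

$$G(x)=f(x)-f(\bar x)-\sigma_K(\bar x-x).$$

*There exist $C>0$ and $\theta\in\,]0,\frac12[$ such that, near $\bar x$,*

$$\max\{G(x),0\}^{1-\theta}\le C\varrho(x). \tag{5}$$

*Proof.* Assume $\bar x=0$, and let $k_1,\dots,k_N$ be the vertices of $K$. Given $x$, choose $i$ with $\sigma_K(-x)=-\langle k_i,x\rangle$. Then $\langle k_j-k_i,x\rangle\ge0$ for all $j$, and $G(x)=g_i(x)$, where $g_i=f-f(0)+\langle k_i,\cdot\rangle$. For any convex combination $\xi=\sum_j\lambda_jk_j$,

$$\nabla f(x)+\xi=\nabla g_i(x)+\sum_j\lambda_j(k_j-k_i).$$

Apply Lemma 3 to each of the finitely many $g_i$, with $a_j=k_j-k_i$, and keep the smallest $\theta$. $\square$

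**THEOREM 5 (CONVERGENCE)** *Under $(\mathcal H_K)$ and $(\mathcal H_f)$, assume that $K$ is a polytope and that $f$ is subanalytic, for instance analytic. Then every bounded trajectory has finite length and converges to an equilibrium $x_\infty$. Moreover $|x(t)-x_\infty|=O(t^{-a})$ for some $a>0$.*

*If $-\nabla f(x_\infty)$ lies in the relative interior of $K$, then $P_Lx(t)$ is constant after a finite time.*

*Proof.* By Proposition 2, all cluster points $\bar x$ have the same projection $P_L\bar x$ and satisfy $f(\bar x)=E_\infty$. Since $\sigma_K=\sigma_K\circ P_L$, they all define the same function $G$. The cluster set is compact, so (5) holds on a neighbourhood of it with a single pair $(C,\theta)$. It therefore holds at $x(t)$ for large $t$.

Let $D(t)=\gamma\int_t^\infty|\dot x|^2$. By sublinearity, $\int_t^\infty\sigma_K(\dot x)\ge\sigma_K(\bar x-x(t))$. The energy identity then gives

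$$D(t)\le\tfrac12|\dot x(t)|^2+G(x(t)). \tag{6}$$

Set $D_k=D(2k)$ and $\delta_k=(D_k-D_{k+1})^{1/2}$. We take $k$ large, so that in particular $D_k\le1$. The Cauchy–Schwarz inequality gives

$$\int_{2k}^{2k+2}|\dot x|\le C\delta_k. \tag{7}$$

Choose $s\in[2k,2k+1]$ with $|\dot x(s)|\le C\delta_k$. By Proposition 2 (iii), $\varrho(x(s))\le C\delta_k$. From (5) and (6) we get $D_{k+1}\le D(s)\le C\delta_k^2+C\delta_k^{1/(1-\theta)}$, and hence

$$D_{k+1}^{1-\theta}\le C\delta_k. \tag{8}$$

We conclude by a summation argument of the kind used by Attouch and Bolte (2009). If some $D_k$ vanishes, the motion has stopped, so assume that none does. We claim that

$$D_k^\theta-D_{k+1}^\theta\ge c\,\delta_k,\qquad D_{k+1}^{2\theta-1}-D_k^{2\theta-1}\ge c. \tag{9}$$

If $D_{k+1}\le D_k/2$, this follows from $\delta_k\le D_k^{1/2}\le D_k^\theta$ and $D_k^{2\theta-1}\ge1$. Otherwise (8) gives $D_k^{1-\theta}\le C\delta_k$. The two differences in (9) are at least $\theta D_k^{\theta-1}\delta_k^2$ and $(1-2\theta)D_k^{2\theta-2}\delta_k^2$ respectively, which proves the claim. Summing (9) and using (7), we find

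$$\int_{2k}^\infty|\dot x|\le CD_k^\theta=O\big(k^{-\theta/(1-2\theta)}\big).$$

This proves finite length and the rate. The limit is an equilibrium by Proposition 2 (iii).

The last assertion follows as in (Adly et al., 2006, Theorem 24.8). Apply (3) with $k_0=-\nabla f(x_\infty)$. By (2), for almost every large $t$,

$$\tfrac12\tfrac{d}{dt}|P_L\dot x|^2\le-\alpha|P_L\dot x|-\langle\nabla f(x)-\nabla f(x_\infty),P_L\dot x\rangle\le-\tfrac\alpha2|P_L\dot x|.$$

Hence $P_L\dot x$ reaches zero in finite time and stays there. $\square$

**THEOREM 6 (CLASSIFICATION OF CONTACT LAWS)** *Let $\gamma>0$ and let $K_0$ be a subanalytic contact law. The following are equivalent.*

*(a) $K_0$ is a polytope.*

*(b) For all $p$ and $l$ and every analytic $f$, every bounded trajectory of the system (1) has finite length.*

*(c) For $p=2$, all $l$ and every coercive analytic $f$, every trajectory of the system (1) converges.*

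*Proof.* Theorem 5 gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is clear. Assume (c). By Theorem 1, $K_0$ is not curved. The function $\sigma=\sigma_{K_0}$ is definable. By analytic cell decomposition (van den Dries and Miller, 1996), it is analytic on finitely many connected open sets with dense union. Its Hessian vanishes on each of them, so its gradient there is a constant $k_i\in K_0$. Euler's identity gives $\sigma=\max_i\langle k_i,\cdot\rangle$ on a dense set, hence everywhere. Thus $K_0$ is the convex hull of the $k_i$. $\square$

In particular, the nonconvergence in Theorem 1 disappears if the Coulomb disc is replaced by any polygon containing $0$, however close to the disc. We do not know whether a single planar Coulomb contact can prevent convergence for an analytic potential.

We finish this section with merely smooth potentials, for which only the dimension of $K$ matters. The counterexample uses the flat function device of Palis and de Melo (1982).

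**PROPOSITION 7** *Let $n\ge2$. All trajectories of $(S)$ converge for every coercive $f\in\mathcal C^\infty$ if and only if $\operatorname{int}K\neq\emptyset$.*

*Proof.* Sufficiency is Proposition 2 (ii). If $\operatorname{int}K=\emptyset$, choose orthonormal vectors $b,e$ with $e\perp K$, and $k\in K$ with $\langle k,b\rangle=\sigma_K(b)$. Use the coordinates $s=\langle x,b\rangle$ and $z=\langle x,e\rangle$, and consider

$$x(t)=-\frac{b}{\log t}+\sin(\log t)\,e,\qquad t>1.$$

Since $\dot s>0$, we have $k\in\partial\sigma_K(\dot x)$. Along the curve, write $z=\zeta(s)$, $\ddot s+\gamma\dot s=F_1(s)$ and $\ddot z+\gamma\dot z=F_2(s)$, for $s<0$. Each $F_i$ is a polynomial in $e^{1/s}$, $s$, $\sin(1/s)$ and $\cos(1/s)$, with $e^{1/s}$ as a factor. Hence $F_1$, $F_2$, $F_2\zeta$ and $F_2\zeta'$ extend smoothly by zero to $s\ge0$. The smooth function

$$f(x)=-\langle k,x\rangle-\int_0^s(F_1+F_2\zeta')-F_2(s)(z-\zeta(s))$$

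satisfies $\ddot x+\gamma\dot x+k+\nabla f(x)=0$ along the curve. Thus $x(\cdot+3)$ is a bounded nonconvergent trajectory. Modifying $f$ outside a large ball makes it coercive. $\square$

## 4. Proof of the nonconvergence result

We first prescribe a slow motion on a torus, which needs nonconservative forces only along monotone coordinates. We then embed the torus in the configuration space so that the contacts supply exactly these forces.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $N=2d+1$. Denote the coordinates on $\mathbb T^N$ by

$$q=(\phi_0,\dots,\phi_d,w_1,\dots,w_d),$$

and let $\mathcal T$ be the algebra of real trigonometric polynomials. We treat two cases together.

- In the *Coulomb case*, $K_0$ is the unit disc, $\mathcal A=\mathcal T$, and a *regular* function on a Euclidean space is a polynomial.
- In the *general case*, $K_0$ is curved, $\mathcal A$ is the algebra of analytic functions on $\mathbb T^N$, and *regular* means analytic.

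Define $\Gamma:\mathbb T^N\to\mathbb R^{2N}$ by $\Gamma(q)=(\cos q_i,\sin q_i)_{i}$. For a map $G$ on the torus, $|dG|^2$ denotes the induced quadratic form. Thus $|d\Gamma|^2=|dq|^2$.

**LEMMA 8** *(i) Every $g\in\mathcal A$ can be written $g=\tilde g\circ\Gamma$ with $\tilde g$ regular on $\mathbb R^{2N}$.*

*(ii) For every map $G$ with components in $\mathcal A$, there exist $\kappa>0$ and a map $Z$ with components in $\mathcal A$ such that $|dG|^2+|dZ|^2=\kappa|dq|^2$.*

*Proof.* In the Coulomb case, (i) is clear. For (ii), write $G=B\mathbf e$, where $B$ is a matrix and $\mathbf e=(\cos\langle k,q\rangle,\sin\langle k,q\rangle)_k$, with $k$ ranging over a large centred cube of $\mathbb Z^N$. By symmetry, $|d\mathbf e|^2=\sum_k\langle k,dq\rangle^2$ is a positive multiple of $|dq|^2$. Take $Z=(\lambda I-B^{\top}B)^{1/2}\mathbf e$ with $\lambda>\|B\|^2$.

In the general case we use two classical theorems. An analytic function on a closed analytic submanifold of a Euclidean space extends analytically to the whole space (Cartan, 1957). This gives (i). A compact analytic Riemannian manifold has an analytic isometric embedding into some Euclidean space (Nash, 1966; Greene and Jacobowitz, 1971). Applied to the metric $\kappa|dq|^2-|dG|^2$ with $\kappa$ large, this gives (ii). $\square$

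For a vector field $W$ on $\mathbb T^N$, we write $Wg$ for the derivative of $g$ along $W$. In particular $W\phi_j$ is its $\phi_j$-component. Theorem 1 will follow from the next statement.

**PROPOSITION 9** *Let $W$ have components in $\mathcal T$, let $\hat q:[0,+\infty[\to\mathbb T^N$ be an integral curve of $W$, and let $\Pi\in\mathcal T$. Assume that:*

*(a) for each $j$, the product $\cos\phi_j\cdot W\phi_j$ divides $\Pi$ in $\mathcal T$;*

*(b) along $\hat q$, we have $W\phi_j<0$ and $\phi_j\to0$ for each $j$, and $\Pi\neq0$, $\Pi\to0$;*

*(c) for all $g_1,\dots,g_d\in\Pi^{10}\mathcal T$, there is $V\in\Pi^7\mathcal T$ with $\partial_{w_i}V=g_i$ along $\hat q$ for every $i$.*

*Then, for some $l$ and some coercive regular $f$, the system (1) with $p=d+1$ has a trajectory $x(t)=X(\hat q(\tau(t)))$. Here $\tau$ is continuous and increases to $+\infty$, and $X$ is a map with components in $\mathcal A$ which include those of $\Gamma$.*

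*Proof.* We proceed in five steps.

**The force supplied by one contact.** Write $\sigma=\sigma_{K_0}$. In the Coulomb case set

$$\nu(\phi)=(\cos\phi,\sin\phi),\quad \eta(\phi)=(-\sin\phi,\cos\phi),\quad\alpha=1,\quad\alpha_0=1.$$

In the general case, choose a small vector $e$ such that $\sigma$ is analytic and $\langle\nabla^2\sigma\,e,e\rangle>0$ near the segment $v_0+[-1,1]e$, and set

$$\nu(\phi)=v_0+\sin\phi\;e,\quad\eta=e,\quad\alpha=\cos\phi,\quad\alpha_0=0.$$

In both cases $\nu'=\alpha\eta$ and $\eta'=-\alpha_0\nu$. Put $\xi=\nabla\sigma(\nu)$ and $\beta=\langle\nabla^2\sigma(\nu)\eta,\eta\rangle$. In the Coulomb case, $\xi=\nu$ and $\beta=1$. In both cases the components of $\xi$ belong to $\mathcal A$, and so do $\beta$ and $1/\beta$. Homogeneity gives $\nabla^2\sigma(\nu)\nu=0$, so that

$$\langle\xi',\nu\rangle=0,\qquad\langle\xi',\eta\rangle=\alpha\beta. \tag{10}$$

Fix $j$ and write $\phi=\phi_j$. Given $T\in\Pi^6\mathcal T$, define

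$$Q=-\cos2\phi+\frac{T}{\alpha\beta},\qquad P=-\frac{WQ}{\alpha\,W\phi},\qquad Y=P\,\nu(\phi)+Q\,\eta(\phi). \tag{11}$$

By (a), division by $\alpha$, $W\phi$ or $\alpha W\phi$ costs at most one factor $\Pi$. So does differentiation along $W$. Hence

$$Q+\cos2\phi\in\Pi^5\mathcal A,\qquad P+\frac{2\sin2\phi}{\alpha}\in\Pi^3\mathcal A.$$

The function $2\sin2\phi/\alpha$ equals $2\sin2\phi$ or $4\sin\phi$. Thus $Y$ has components in $\mathcal A$, and it depends affinely on $T$.

The choice of $P$ cancels the $\eta$-component of $WY$. What remains is

$$WY=(WP-\alpha_0Q\,W\phi)\,\nu=u\,(W\phi)\,\nu,$$

where

$$u\in-\Big(\frac{2\sin2\phi}{\alpha}\Big)'+\alpha_0\cos2\phi+\Pi\mathcal A.$$

By (b), along $\hat q$ we have $u\to-4+\alpha_0<0$ and $W\phi<0$. So $WY$ is eventually a positive multiple of $\nu(\phi)$, and

$$\partial\sigma(WY)=\{\xi(\phi)\}\qquad\text{far enough along }\hat q. \tag{12}$$

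Next, (10) gives $\langle\xi,dY\rangle=d\langle\xi,Y\rangle-\alpha\beta Q\,d\phi$. The function $\alpha\beta\cos2\phi$ has a primitive in $\mathcal A$. Indeed, it is $\cos2\phi$ in the Coulomb case, and $\cos\phi$ times an analytic function of $\sin\phi$ in the general case. Consequently, for some $U_j\in\mathcal A$,

$$\langle\xi(\phi_j),dY\rangle=dU_j-T\,d\phi_j\qquad\text{on }\mathbb T^N. \tag{13}$$

Up to a gradient, the contact therefore exerts the prescribed force $T$ on $\phi_j$.

**The slow motion.** Let $\widetilde W=\Pi^{10}W$. For $\varepsilon\in\,]0,1]$, to be fixed below, let $q(t)$ solve $\dot q=\varepsilon\widetilde W(q)$ with $q(0)=\hat q(0)$. Then $q(t)=\hat q(\tau(t))$, where $\dot\tau=\varepsilon\Pi^{10}(\hat q(\tau))$. The right side is positive, continuous and bounded, so $\tau$ increases to $+\infty$. Moreover,

$$\varepsilon^{-1}(\ddot q+\gamma\dot q)=A^{(1)}(q)+\varepsilon A^{(2)}(q),\qquad A^{(1)}=\gamma\widetilde W,\quad A^{(2)}=(D\widetilde W)\widetilde W.$$

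The components of both fields lie in $\Pi^{10}\mathcal T$. For $k=1,2$, use (c) to choose $V^{(k)}\in\Pi^7\mathcal T$ with $\partial_{w_i}V^{(k)}=-A^{(k)}_{w_i}$ along $\hat q$. Set

$$T_j^{(k)}=A^{(k)}_{\phi_j}+\partial_{\phi_j}V^{(k)}\in\Pi^6\mathcal T.$$

With $V=V^{(1)}+\varepsilon V^{(2)}$ and $T_j=T_j^{(1)}+\varepsilon T_j^{(2)}$, we obtain

$$\varepsilon^{-1}(\ddot q+\gamma\dot q)+\nabla V(q)=\sum_jT_j(q)\nabla\phi_j. \tag{14}$$

**The embedding.** Let $Y_j$ be given by (11) with $\phi=\phi_j$ and $T=T_j$. Then

$$(Y_0,\dots,Y_d)=Y^{(1)}+\varepsilon Y^{(2)},$$

where $Y^{(1)}$ and $Y^{(2)}$ do not depend on $\varepsilon$. Lemma 8 provides $Z$ and $\kappa$ such that

$$2|dY^{(1)}|^2+2|dY^{(2)}|^2+|dZ|^2=\kappa|dq|^2.$$

Now fix $\varepsilon=1/(1+\kappa)$ and define $X:\mathbb T^N\to\mathbb R^n$ by

$$X=\Big(Y^{(1)}+\varepsilon Y^{(2)},\ \ Y^{(1)}-\varepsilon Y^{(2)},\ \ \sqrt{2-2\varepsilon^2}\;Y^{(2)},\ \ Z,\ \ \Gamma\Big).$$

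The first block gives the positions of the contacts. The other blocks are the $l$ viscous coordinates. By the parallelogram identity, $DX^\top DX=\varepsilon^{-1}I$. Differentiating this relation gives $\langle\partial_i\partial_jX,\partial_kX\rangle=0$ for all $i,j,k$. Hence $x(t)=X(q(t))$ satisfies

$$DX^\top(\ddot x+\gamma\dot x)=\varepsilon^{-1}(\ddot q+\gamma\dot q). \tag{15}$$

**The balance of forces.** Set $\Xi=(\xi(\phi_0),\dots,\xi(\phi_d),0)$. By (12), there is $t_0$ such that $\Xi(q(t))\in\partial\sigma_K(\dot x(t))$ for $t\ge t_0$. The map

$$\mathcal F=\varepsilon^2\widetilde W(\widetilde WX)+\varepsilon\gamma\widetilde WX+\Xi$$

has components in $\mathcal A$, and $\mathcal F(q(t))=\ddot x+\gamma\dot x+\Xi(q(t))$. Let $H=V-\sum_jU_j$. By (13), (14) and (15), the terms $T_j\nabla\phi_j$ cancel and

$$DX^\top\mathcal F+\nabla H=0\qquad\text{along }\hat q. \tag{16}$$

**The potential.** Let $y=(y_1,\dots,y_N)\in(\mathbb R^2)^N$ be the last block of $x\in\mathbb R^n$, and put $\hat y_i=\frac12(3-|y_i|^2)y_i$. When $|y_i|=1$, we have $\hat y_i=y_i$, and the derivative of $\hat y_i$ is the orthogonal projection onto the tangent to the circle.

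For $g\in\mathcal A$, set $g^*(x)=\tilde g(\hat y)$, with $\tilde g$ as in Lemma 8. We use the same notation componentwise for maps. Then $g^*$ is regular, and at $x=X(q)$,

$$g^*(x)=g(q),\qquad Dg^*(x)=Dg(q)\,J(q),$$

where $J(q):\mathbb R^n\to\mathbb R^N$ applies $D\Gamma(q)^\top$ to the last block. Define

$$f_0(x)=H^*(x)-\langle\mathcal F^*(x),\,x-X^*(x)\rangle.$$

At $x=X(q)$ we find

$$\nabla f_0=-\mathcal F+J^\top(\nabla H+DX^\top\mathcal F).$$

By (16), $\nabla f_0(x(t))=-\mathcal F(q(t))$. So $x$ solves $(S)$ with potential $f_0$ for $t\ge t_0$.

Finally, let $\Delta(x)=|x-X^*(x)|^2+\sum_i(|y_i|^2-1)^2$. This function and its gradient vanish on $X(\mathbb T^N)$. The set $\{\Delta\le1\}$ is bounded, because $X^*$ depends only on $y$. Therefore

$$f=f_0+\Delta\cdot(1+f_0^2+|x|^2)$$

is regular, satisfies $f\ge|x|^2$ outside a ball, and has the same gradient as $f_0$ on $X(\mathbb T^N)$. The required trajectory is $x(\cdot+t_0)$. $\square$

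**Proof of Theorem 1 (i).** Take $d=1$ and consider, for $s\ge0$, the curve

$$w=s,\qquad\sin\phi_0=\tfrac14e^{-2s},\qquad\sin\phi_1=\tfrac14e^{-2s}(2+\sin s),$$

with $\phi_0,\phi_1\in\,]0,\frac\pi2[$. Along it, $\Theta=\cos\phi_0\cos\phi_1$ stays between positive constants. After a change of time, it is therefore an integral curve $\hat q$ of the field

$$W\phi_0=-2\sin\phi_0\cos\phi_1,\quad W\phi_1=\sin\phi_0\cos\phi_0\,(\cos w-4-2\sin w),\quad Ww=\Theta.$$

With $\Pi=\Theta\cdot W\phi_0\cdot W\phi_1$, conditions (a) and (b) hold.

To check (c), note that $h=\sin\phi_0\,(2+\sin w)-\sin\phi_1$ vanishes along the curve. Given $g\in\Pi^{10}\mathcal T$, set

$$V=-g\sin w\cos w+\frac{2g\cos w+\partial_wg\,\sin w}{\sin\phi_0}\,h.$$

Since $\sin\phi_0$ divides $\Pi$, we have $V\in\Pi^8\mathcal T$. Where $h=0$,

$$\partial_wV=-\partial_wg\sin w\cos w-g\cos2w+(2g\cos w+\partial_wg\sin w)\cos w=g.$$

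So Proposition 9 applies. The cluster set of the resulting trajectory is $X(\{(0,0)\}\times\mathbb T)$. It is a simple closed curve, because $X$ is injective. $\square$

**Proof of Theorem 1 (ii).** After rescaling $z$ and $F$, assume $|z_i(s)|\le\frac12$ for all $i$ and $s$. Choose $\Lambda>2\sup_s|F(z(s))|$, and consider the curve with angles in $]-\frac\pi2,\frac\pi2[$ given by

$$\sin w_i=z_i(s),\qquad\sin\phi_0=\tfrac12e^{-\Lambda s},\qquad\sin\phi_i=\sin\phi_0\,(1+\sin w_i),\qquad1\le i\le d.$$

The function $\Theta=\prod_{j=0}^d\cos\phi_j\prod_{i=1}^d\cos w_i$ stays between positive constants along it. Write $\sin w=(\sin w_i)_i$. After a change of time, the curve is an integral curve $\hat q$ of

$$Ww_i=\frac{\Theta\,F_i(\sin w)}{\cos w_i},\qquad W\phi_0=-\frac{\Lambda\,\Theta\sin\phi_0}{\cos\phi_0},$$

$$W\phi_i=\frac{\Theta\sin\phi_0}{\cos\phi_i}\big(F_i(\sin w)-\Lambda(1+\sin w_i)\big).$$

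These components belong to $\mathcal T$. With $\Pi=\Theta\prod_jW\phi_j$, condition (a) is clear, and (b) follows from the choice of $\Lambda$.

The functions $h_i=\sin\phi_0\,(1+\sin w_i)-\sin\phi_i$ vanish along the curve, and $\sin\phi_0\cos w_i$ divides $\Pi$. Given $g_i\in\Pi^{10}\mathcal T$, the function

$$V=\sum_{i=1}^d\frac{g_i\,h_i}{\sin\phi_0\cos w_i}\in\Pi^9\mathcal T$$

satisfies $\partial_{w_i}V=g_i$ along the curve. This is (c).

Proposition 9 now gives a trajectory whose coordinates include the $\sin w_i$. These are the components of $z$, evaluated at a time that increases continuously to $+\infty$. We take for $M$ the map that selects these coordinates and undoes the rescaling. $\square$
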